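\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\title{Label Recovery and Graph Classification\\ Below the Matchability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A label-shuffled network is to be assigned to one of $k$ classes, each represented by vertex-aligned noisy copies of a background graph, and its labels are to be recovered. We determine the limits of both tasks for sparse Erd\H os--R\'enyi backgrounds of mean degree below one, where no positive fraction of the labels can be recovered. One exponent $\gamma$ governs both. The largest number of distinguishable classes is $\exp(n^{\gamma+o(1)})$, and the largest number of reliably recoverable labels is $n^{\gamma+o(1)}$. The exponent is given by the critical moment of the likelihood ratio between correlated and independent Galton--Watson trees. It is always less than one, and it is positive exactly when the squared edge correlation exceeds Otter's constant. A clustered matching procedure attains both limits in polynomial time per class. For the standard correlated Erd\H os--R\'enyi model, our results also identify the exponent of the optimal false positive probability for detecting correlation throughout this regime.
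\end{abstract}

\section{Introduction}

Networks that are collected separately seldom share a vertex labeling, and graph matching is the usual remedy. Its statistical theory has been developed largely for correlated Erd\H os--R\'enyi pairs \cite{PG}. That theory describes when one can recover all of the labels \cite{CK,WXY1} or a positive fraction of them \cite{GML1,DD2,Vas}. We use the following noise model from \cite{ASPL}.

\begin{defn}
For a graph $B$ on $[n]$ and $p\in[0,1]$, we write $S\sim\mathrm{BF}(B,p)$ if $S$ is obtained from $B$ by flipping the status of each vertex pair independently with probability $p$.
\end{defn}

Let $B\sim\mathrm{ER}(n,c/n)$, draw two graphs from $\mathrm{BF}(B,b/n)$, and shuffle one of them. This is the correlated Erd\H os--R\'enyi model, with asymptotic mean degree $c+b$ and edge correlation $\rho=c/(c+b)$. Ganassali, Massouli\'e and Lelarge \cite{GML1} proved that for $c\le1$ every estimator recovers only $o(n)$ labels.

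The correlation may still be visible. Mao, Wu, Xu and Yu \cite{MWXY} detect it with vanishing error by counting trees when $\rho^2>\alpha$, where $\alpha\approx0.338$ is Otter's constant. Building on \cite{WXY2,DD1}, Feng \cite{Feng} showed that no test has vanishing error when $c<1$ and $\rho^2<\alpha$. So there is a phase in which the graphs are recognizably related but cannot be matched. These results do not determine how much information this phase holds.

\subsection{Shuffled graph classification}

Vogelstein and Priebe \cite{VP} formalized the classification of graphs whose vertex labels are hidden. They compared classifiers based on graph matching with classifiers based on graph invariants. Li, Arroyo, Pantazis and Lyzinski \cite{LAPL} proposed \emph{clustered matching}, which matches the shuffled graph to the average of each class and reads both the class and the labels from the best match. They gave sufficient conditions for its success and asked for its information-theoretic limits.

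The phase above is a natural test of the premise that classification should go through matching. There, invariants separate two classes although almost all labels are lost. How many classes can be separated? Does the information that separates them come from labels at all?

We answer both questions for every $c<1$ and $b>0$. Section~\ref{sec:model} defines an exponent $\gamma$ and shows that $0<\gamma<1$ throughout this phase. Section~\ref{sec:good} shows that $n^{\gamma-o(1)}$ vertices can be matched reliably and efficiently, and that such matches separate $\exp(n^{\gamma-o(1)})$ classes. Our main result, in Section~\ref{sec:bad}, is that no procedure improves either exponent, whatever its running time. To our knowledge, neither exponent was previously known at any point of the phase.

Our proofs use the tree likelihood ratio of \cite{GML2,GMS,MM} and the edge-orbit expansion of the second moment from \cite{WXY2}. The second moment bounds of \cite{WXY2,DD1,Feng} restrict the intersection graph. We penalize large local likelihood ratios instead. The main new step shows that this penalty factorizes over the components on which two candidate matchings agree.

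\medskip\noindent\textbf{Notation:} W.h.p.\ means with probability $1-o(1)$. We write $e(T)$ for the number of edges of $T$, and $\mathrm{PGW}(\lambda)$ for the Galton--Watson tree with $\mathrm{Poisson}(\lambda)$ offspring. Constants $C$ do not depend on $n$, and $0^0=1$.

\section{Clustered matching with sparse backgrounds}\label{sec:model}

Fix $0<c<1$, $b>0$ and $m\ge1$. The backgrounds $B^{(1)},\dots,B^{(k)}$ are independent $\mathrm{ER}(n,c/n)$ graphs. For each class $j$ we observe $m$ vertex-aligned graphs from $\mathrm{BF}(B^{(j)},b/n)$. A class $j^*$ and a permutation $\pi$ are drawn uniformly. We also observe $R$, a further sample from $\mathrm{BF}(B^{(j^*)},b/n)$ in which each vertex $u$ is renamed $\pi(u)$. All flips are independent.

The \emph{template} of a class is its only graph if $m=1$, and the intersection of two of its graphs if $m\ge2$. Put $a=b$ in the first case and $a=0$ in the second. Let $S$ be the template of class $j^*$. The pairs $(S_e,R_{\pi e})$ are independent, and
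\begin{equation}\label{eq:pair}
\Prb(1,1)=\tfrac cn+O(n^{-2}),\qquad \Prb(1,0)=\tfrac an+O(n^{-2}),\qquad \Prb(0,1)=\tfrac bn+O(n^{-2}).
\end{equation}
Set $\lambda_S=c+a$, $\lambda_R=c+b$ and $\rho=c/\sqrt{\lambda_S\lambda_R}<1$.

\begin{defn}\label{def:tree}
Under $Q$, the unlabeled rooted trees $G\sim\mathrm{PGW}(\lambda_S)$ and $G'\sim\mathrm{PGW}(\lambda_R)$ are independent. Under $P$, both trees start from the same $\mathrm{PGW}(c)$ tree, called the cluster. Each cluster vertex receives $\mathrm{Poisson}(a)$ further children in $G$ and $\mathrm{Poisson}(b)$ further children in $G'$. These are the roots of independent $\mathrm{PGW}(\lambda_S)$ and $\mathrm{PGW}(\lambda_R)$ trees, respectively. With $L=dP/dQ$, put
\[
\kappa=\sup\{t\ge0:\E_PL^t<\infty\},\qquad \gamma=\max\{0,1-\kappa\}.
\]
\end{defn}

The ratio $L$ is explicit. An \emph{alignment} at $(u,v)$ is an isomorphism $\phi$ from a finite subtree of one graph onto a subtree of another, with $\phi(u)=v$. Let $|\phi|$ be its number of vertices. Let $\partial$ be the sum of the degrees of its domain, minus $2(|\phi|-1)$, and define $\partial'$ in the same way for its range. Then
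\begin{equation}\label{eq:L}
L=\sum_\phi w(\phi),\qquad
w(\phi)=e^{c|\phi|}\Big(\frac{c}{\lambda_S\lambda_R}\Big)^{|\phi|-1}\Big(\frac a{\lambda_S}\Big)^{\partial}\Big(\frac b{\lambda_R}\Big)^{\partial'},
\end{equation}
where the sum is over alignments at the roots (see Appendix~\ref{app:not}). The next proposition is proved in Appendix~\ref{app:prop}.

\begin{prop}\label{prop:gamma}
We have $\gamma>0$ if and only if $\rho^2>\alpha$. In that case, with $I=c-1-\log c>0$,
\[
\gamma\le\frac{\log(\rho^2/\alpha)}{\log(\rho^2/\alpha)+I}<1 .
\]
If $\log(e\rho^2)>a+b$, then also $\gamma\ge(\log(e\rho^2)-a-b)/(\log(e\rho^2)+I)$.
\end{prop}

For example, $c=0.9$, $b=0.1$ and $m\ge2$ give $0.88<\gamma<0.995$.

\section{The reach and the limits of clustered matching}

\subsection{What matching achieves}\label{sec:good}

Under $P$, the event $L\ge n$ has probability roughly $n^{-\kappa}$. So about $n^\gamma$ true pairs have neighborhoods that are distinctive enough to stand out among $n$ candidates. Our procedure searches each template for such pairs, selects the class that has many of them, and reports labels from that class.

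\begin{theorem}\label{thm:good}
Suppose $\gamma>0$ and let $\epsilon>0$. There is a procedure, running in polynomial time per class, for which the following hold w.h.p.\ whenever $\log k\le n^{\gamma-\epsilon}$.
\begin{itemize}
\item[i.] It outputs $j^*$.
\item[ii.] It lists at least $n^{\gamma-\epsilon}$ pairs $(u,v)$, and all but an $o(1)$ fraction of them satisfy $v=\pi(u)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:good}.

\subsection{What no procedure achieves}\label{sec:bad}

A classifier may also use subgraph counts, spectra or long-range structure. None of these improves the exponent.

\begin{theorem}\label{thm:bad}
Let $\epsilon>0$.
\begin{itemize}
\item[i.] If $\log k\ge n^{\gamma+\epsilon}$, then every classifier outputs $j^*$ with probability $o(1)$.
\item[ii.] Suppose a procedure, which may be told $j^*$, lists $M$ pairs $(u,v)$, where $M$ may depend on the data. Then w.h.p.\ at most $\sqrt{Mn^{\gamma+\epsilon}}$ of them satisfy $v=\pi(u)$.
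\end{itemize}
\end{theorem}

In particular, a list of $n^{\gamma+2\epsilon}$ or more pairs is almost entirely wrong. The proof, in Appendix~\ref{app:bad}, is a second moment computation over two candidate permutations. They agree on a forest, up to its symmetries. We penalize vertices whose local likelihood ratio exceeds $n$. We then show that the surroundings of the components of this forest are nearly independent, and that a component has total weight $n^{\gamma+o(1)}$ after the penalty.

The same proofs apply to the detection problem.

\begin{cor}\label{cor:test}
Consider tests of the pair $(S,R)$ against an independent pair with the same marginals. Among tests with power at least $1/2$, the smallest false positive probability is $\exp(-n^{\gamma+o(1)})$.
\end{cor}

\subsection{The benefit of averaging}

One graph per class gives $\rho^2=c^2/(c+b)^2$, and two graphs give $\rho^2=c/(c+b)$. Suppose that $\alpha<c/(c+b)\le\sqrt\alpha$, as when $c=0.9$ and $b=1$. Then a second aligned graph raises the number of reliable labels from $n^{o(1)}$ to a power of $n$. By Theorem~\ref{thm:bad}, further graphs never change the exponent.

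\begin{rem}
For $c>1$ the largest feasible $\log k$ is $\Theta(n\log n)$, by the common subgraph argument of \cite{DD1}. The graphs $S$ and $R$ w.h.p.\ share a subgraph with $v$ vertices and $v+\Omega(n)$ edges. An independent template with $O(n)$ edges does so with probability at most $e^{O(n)}n^{-\Omega(n)}$. Conversely, $R$ lies w.h.p.\ in a set of $e^{O(n\log n)}$ graphs.
\end{rem}

\section{Conclusion and discussion}

Below the matchability threshold, the logarithm of the number of distinguishable classes equals the number of reliably recoverable labels, up to a factor $n^{o(1)}$. On this scale the premise of \cite{LAPL} holds even where matching appears to fail. Otter's constant, which is known as the detection threshold here, is also the threshold for reliably recovering polynomially many labels.

We have no closed form for $\gamma$, and we do not determine the $n^{o(1)}$ factors. The critical case $c=1$ also remains open.

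\appendix
\section{Appendix}

\subsection{Notation and standard facts}\label{app:not}

A vertex or edge is on side $S$ or side $R$, and $\lambda$ denotes $\lambda_S$ or $\lambda_R$ accordingly. An edge $e\in S$ is \emph{common} for $\pi$ if $\pi e\in R$. The components of the common edges are the \emph{clusters} of $\pi$. A ball of radius $h$ consists of the edges with an end at distance less than $h$ from its center.

We use three standard facts.

\smallskip\noindent\textbf{(F1)} All degrees are at most $\log n$ with probability $1-n^{-\omega(1)}$. An exploration of $S$ from $u$ and of $R$ from $\pi(u)$ that visits $n^{o(1)}$ vertices can be coupled with the same exploration under $P$, with failure probability $n^{-1+o(1)}$.

\smallskip\noindent\textbf{(F2)} Let $h=O(\log\log n)$. Let $X$ count the vertices $u$ for which the radius-$h$ balls at $u$ and $\pi(u)$ have a given property. Then $\operatorname{Var}X\le n^{o(1)}(\E X+1)$. This follows from the Efron--Stein bound $\operatorname{Var}X\le\sum_e\E(X-X^{(e)})_+^2$. Indeed, resampling $e$ can destroy only the counted vertices within distance $h$ of an end of $e$. It has no effect unless $e$ is present in one of the graphs before or afterwards.

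\smallskip\noindent\textbf{(F3)} Mecke's formula \cite[Chapter 4]{LP}. For a Poisson process $\eta$ of intensity $\mu$, the expected sum of $f(x_1,\dots,x_l;\eta\setminus\{x_1,\dots,x_l\})$ over ordered tuples of distinct points is $\int\E f(x_1,\dots,x_l;\eta)\,d\mu^{\otimes l}$.

\smallskip
By (F3), a rooted tree $T$ has on average $\lambda^{e(T)}$ root-preserving embeddings in $\mathrm{PGW}(\lambda)$, and each image vertex has $\mathrm{Poisson}(\lambda)$ further children. The factor $(a/\lambda_S)^\partial$ turns each $\mathrm{Poisson}(\lambda_S)$ law into $e^{-c}$ times the $\mathrm{Poisson}(a)$ law, and similarly on side $R$.

So under $Q$, the alignments with domain isomorphic to a tree $T$ on $v$ vertices have expected total weight $c^{v-1}e^{-cv}/|\Aut T|$. This is the probability under $P$ that the cluster is $T$, and the remaining children also have their law under $P$. The cluster is finite because $c<1$, so \eqref{eq:L} follows. Since $P$ and $Q$ have the same marginals,
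\begin{equation}\label{eq:mean}
\E_Q[L\mid G]=\E_Q[L\mid G']=1.
\end{equation}
An alignment from side $R$ to side $S$ is given the weight of its inverse.

\subsection{Two lemmas on cycles of alignments}

A \emph{necklace} is a finite graph whose components each lie on one side, together with an automorphism $\tau$ that changes sides and permutes the components cyclically. The components are its \emph{layers}, and their number $\ell$ is even. A \emph{core} is a necklace whose layers are trees, with a root $o_0$ on side $S$ that is fixed by $\tau^\ell$. We put $o_j=\tau^jo_0$.

The weight of a necklace or core $\cT$ is $\omega(\cT)=\rho^{e(\cT)}/|\Aut\cT|$. Here automorphisms preserve the sides, commute with $\tau$, and fix $o_0$ if it is given. Sums are over isomorphism types.

The types with $\ell$ layers isomorphic to $T$ correspond to the conjugacy classes of $\Aut T$, through $\tau^\ell$. The reciprocal centralizer sizes of these classes sum to one. Hence these types have total weight
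\begin{equation}\label{eq:count}
\tfrac2\ell\,\rho^{\ell e(T)}\ \text{ for necklaces},\qquad \rho^{\ell e(T)}\ \text{ for cores, with $T$ rooted}.
\end{equation}

A \emph{run} is a finite sequence of edges $e,\tau e,\tau^2e,\dots$. A random run continues after each edge with probability $c/\lambda$.

The \emph{ideal environment} of a core $\cC$, with law $\Prb_\cC$, is built as follows. At each vertex $x$, start $\mathrm{Poisson}(\lambda-c)$ random runs. Each has first edge $\{x,z\}$, where $z$ belongs to a new, doubly infinite $\tau$-orbit of vertices. Repeat at all new vertices. The edges leading from a given vertex to new orbits then have intensity $\lambda$, since $\lambda_S=a+\lambda_R\cdot c/\lambda_R$ and symmetrically.

Let $G_j$ be the component of $o_j$, for $j\in\mathbb Z_\ell$. It is a tree. \emph{Depth} means distance from the core. The vertices of one orbit that lie in $\bigcup_jG_j$ form a \emph{thread}. A thread is either an orbit of the core or a finite interval of a new orbit.

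The map $\tau$ restricts to an alignment $\phi_j$ with domain $F_j=\{x\in G_j:\tau x\in G_{j+1}\}$. This set is almost surely finite, because each of its vertices has on average $c<1$ children in $F_j$ outside the core.

Conversely, take any rooted trees $G_j$ on alternating sides, and alignments $\phi_j$ from $G_j$ to $G_{j+1}$ at the roots. The periodic points of the combined map form a core. Call the system \emph{$r$-local} if all domains have depth at most $r$. Its \emph{diagram} is then the isomorphism type of the trees cut at depth $2r+1$, together with the maps.

\begin{lemma}\label{lem:id}
Let $f\ge0$ be a function of the diagram, taken to be zero on systems that are not $r$-local. Let the $G_j$ be independent $\mathrm{PGW}(\lambda)$ trees on alternating sides. Then
\[
\sum_{\cC\text{ with $\ell$ layers}}\omega(\cC)\,\E_\cC f=\E\sum_{\phi_0,\dots,\phi_{\ell-1}}f\prod_jw(\phi_j).
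\]
\end{lemma}

\begin{proof}
It suffices to take for $f$ the indicator of one diagram $\cD$. Put
\[
\Pi=\prod_{\text{edges}}\lambda\prod_{\text{vertices of depth}\le2r}e^{-\lambda}\prod_jw(\phi_j).
\]
By (F3), the right side is $\Pi/|\Aut\cD|$.

On the left, the edges from a thread to a child thread form a string $e,\tau e,\dots$. The intensity of the runs that produce this string is a product of the following factors.
\begin{itemize}
\item The first edge gives $\lambda(1-c/\lambda)$ if its parent vertex is in the range of a map, and $\lambda$ otherwise.
\item Each further edge gives $\lambda\cdot c/(\lambda_S\lambda_R)$, the probability of continuing to it.
\item The last edge gives an additional $1-c/\lambda$ if its parent vertex is in the domain of a map.
\end{itemize}
The runs that meet a thread have total intensity $\sum_x(\lambda-c\,\one\{x\text{ is in a domain}\})$, summed over its vertices. Also $\rho^{e(\cC)}$ is the product of $\lambda c/(\lambda_S\lambda_R)$ over the edges of the core.

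By (F3), $\rho^{e(\cC)}$ times the expected number of isomorphisms from $\cD$ that extend a given isomorphism of the cores is therefore $\Pi$. Hence $\rho^{e(\cC)}\Prb_\cC(\cD)\,|\Aut\cD|=|\Aut\cC|\,\Pi$, as required.
\end{proof}

For given $r$ and $K$, let $\cE(x)$ be the event that the following hold.
\begin{itemize}
\item The system is $r$-local and every $|\phi_j|\le K$.
\item For each $j$, the alignments at $(o_j,o_{j+1})$ with at most $K$ vertices, all of depth at most $2r$ in both trees, have total weight at most $x$.
\end{itemize}

\begin{lemma}\label{lem:cyc}
For $0\le t\le1$, we have $\sum_{\cC\text{ with $\ell$ layers}}\omega(\cC)\Prb_\cC(\cE(x))\le\ell\,x^{1-t}\,\E_PL^t$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:id}. Let $L_j$ be the likelihood ratio of $G_j$ and $G_{j+1}$, and choose $j$ with $L_j$ smallest. Fix all the maps except $\phi_j$.

Let $\Phi$ be the set of root alignments from $G_j$ to $G_{j+1}$ that have at most $K$ vertices, have domain within distance $r$ of the range of $\phi_{j-1}$, and have range within distance $r$ of the domain of $\phi_{j+1}$. This set does not depend on $\phi_j$.

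Suppose that some $\phi_j$ makes $\cE(x)$ hold. The core is contained in the domains and ranges of all the maps, so $\phi_j\in\Phi$. Every member of $\Phi$ then has depth at most $2r$, so $\Phi$ has total weight at most $x$. The sum over $\phi_j$ is thus at most $\min(x,L_j)\le x^{1-t}L_{j+1}^t$.

Summing over the other maps and over $j$ gives at most $x^{1-t}\sum_j\E[L_{j+1}^t\prod_{i\ne j}L_i]$. The links $i\ne j$ form a path that begins with link $j+1$. Integrating from its other end with \eqref{eq:mean} leaves $\E_QL^{1+t}=\E_PL^t$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gamma}}\label{app:prop}

Take $\ell=2$ in Lemma~\ref{lem:id}, let $r\to\infty$, and use \eqref{eq:count}. With sums over unlabeled rooted trees, we get
\begin{equation}\label{eq:otter}
\E_PL=\sum_T\rho^{2e(T)},\qquad \E_P[L;\ \text{cluster has $v$ vertices}]\le\sum_{e(T)<v}\rho^{2e(T)}.
\end{equation}
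The inequality holds because a layer of the core lies in the domain of $\phi_0$. The identity is due to \cite{GMS,MM}.

There are $\Theta(\alpha^{-v}v^{-3/2})$ unlabeled rooted trees on $v$ vertices \cite{Otter}. So $\rho^2\le\alpha$ gives $\kappa\ge1$ and $\gamma=0$.

Now let $\rho^2>\alpha$. Let $L_d$ be the likelihood ratio of the first $d$ generations, and put $M_d(t)=\E_PL_d^t$. By martingale convergence, $M_d(t)\uparrow\E_PL^t$.

With positive probability, the root has two children in the cluster and no others. On this event $L_{d+1}$ is at least $e^c(c/\lambda_S\lambda_R)^2$ times the product of two independent copies of $L_d$. Hence $M_{d+1}(t)\ge c_*M_d(t)^2$ for all $d$ and all $t\in[0,1]$, with a constant $c_*>0$.

By \eqref{eq:otter}, $M_d(1)>1/c_*$ for some $d$. By Fatou's lemma, $M_d(t)>1/c_*$ for some $t<1$. Iterating gives $\E_PL^t=\infty$, so $\gamma>0$.

The cluster has $v$ vertices with probability $e^{-cv}(cv)^{v-1}/v!=e^{-(I+o(1))v}$. By H\"older's inequality and \eqref{eq:otter},
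\[
\E_PL^t\le\sum_ve^{-(1-t)Iv}(\rho^2/\alpha)^{tv}e^{o(v)}.
\]
This is finite when $t\log(\rho^2/\alpha)<(1-t)I$, which gives the upper bound on $\gamma$.

Finally, with probability $e^{-(I+a+b+o(1))v}$ the cluster has $v$ vertices and $G=G'$ is the cluster. In that case $L\ge e^{(I+\log(e\rho^2))v-O(1)}$ by \eqref{eq:L}. So $\E_PL^t=\infty$ when $t(I+\log(e\rho^2))>I+a+b$, which gives the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:good}}\label{app:good}

By Proposition~\ref{prop:gamma}, $0<\kappa<1$. Let $0<\epsilon<\min(\kappa,\gamma)/10$. We prove the theorem with $9\epsilon$ in place of $\epsilon$.

\paragraph{The patterns.}
We have $\sup_{d,y}y^{\kappa+\epsilon}P(L_d\ge y)=\infty$, since otherwise $\E_PL^{\kappa+\epsilon/2}$ would be finite. Put $\theta=(e^{-a-b-c}c^2/2)^2$. We can thus choose $d$, $y$ and a finite set $E$ of pairs of trees with $d$ generations, such that $L_d\ge y$ on $E$ and
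\[
\beta:=\theta P(E)\ge z^{-(\kappa+\epsilon)},\qquad\text{where }z:=\theta y/2.
\]
Since $\beta<1$, we have $z>1$. Let $l$ be the least integer with $z^l\ge n^{1+\epsilon}$.

Fix a rooted \emph{skeleton} tree with $l$ leaves, all at level $\lceil\log_2l\rceil$, and at most $2l$ other vertices, each with one or two children. Put $h=\lceil\log_2l\rceil+d=O(\log\log n)$. Let $\cP$ be the set of pairs of trees with $h$ generations that satisfy two conditions. Both trees begin with the skeleton. Under some isomorphism of the two skeletons, all $l$ pairs of subtrees at the leaves lie in $E$.

These trees have bounded degree and $O(\log n)$ vertices. There are at most $2^l$ isomorphisms of the skeletons, so membership in $\cP$ can be checked in polynomial time. Define $\sigma$ by $\beta^l=n^{-\sigma}$. Then $\Omega(1)\le\sigma\le\kappa+3\epsilon$ for large $n$, and
\begin{equation}\label{eq:pattern}
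P(\cP)\ge n^{-\sigma},\qquad Q(\cP)\le(2P(E)/y)^l=(\beta/z)^l\le n^{-1-\epsilon-\sigma}.
\end{equation}

\paragraph{Classification.}
Call $(u,v)$ a \emph{hit} for a template if the radius-$h$ balls at $u$ in the template and at $v$ in $R$ form a pair in $\cP$. Greedily choose a maximal family of hits whose balls are vertex-disjoint in each graph. Accept the class if the family has at least $N=\lceil n^{1-\sigma-\epsilon/2}\rceil$ members.

For class $j^*$, (F1) and (F2) give w.h.p.\ at least $n^{1-\sigma}/2$ hits of the form $(u,\pi(u))$. Each chosen hit blocks $n^{o(1)}$ of these, so the class is accepted.

Any other template is independent of $R$. The events that prescribe $N$ disjoint labeled balls share only $O(N^2\log^2n)$ non-edge constraints. Their joint probability is therefore at most $e^{o(N)}$ times the product of their probabilities. So this template is accepted with probability at most
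\begin{equation}\label{eq:false}
(2n^2Q(\cP))^N/N!\le(2en^{-\epsilon/2})^N\le e^{-2N}.
\end{equation}
A union bound over $k\le e^N$ classes proves part i.

\paragraph{Labels.}
A \emph{witness} for $(u,v)$ is a pair of edges $uu'\in S$ and $vv'\in R$ such that the radius-$h$ balls at $u'$ in $S-u$ and at $v'$ in $R-v$ form a pair in $\cP$. Put $g=\lceil5\epsilon\log n/\log\log n\rceil$, so that $g!=n^{5\epsilon+o(1)}$. List $(u,v)$ if it has a witness and both degrees are at least $g$. By (F1) and (F2), w.h.p.\ at least $n^{1-\sigma-5\epsilon-o(1)}\ge n^{\gamma-9\epsilon}$ true pairs are listed.

We next count all witnesses. Those whose two vertex sets, including $u$ and $v$, are disjoint under $\pi$ number $O(n^2Q(\cP))$ on average. Any other witness lies in the balls of radius $2h+2$ at some pair $(x,\pi(x))$.

Let $\mathcal S$ be the set of pairs of trees of this radius, with degrees at most $\log n$, that contain such a witness. These trees have $n^{o(1)}$ vertices, so rerooting gives $Q(\mathcal S)\le n^{o(1)}Q(\cP)$. With $t=\kappa-\epsilon$, H\"older's inequality and \eqref{eq:pattern} give
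\[
P(\mathcal S)\le C\,Q(\mathcal S)^{t/(1+t)}\le n^{-\sigma+(\sigma-t)/(1+t)+o(1)}\le n^{-\sigma+4\epsilon+o(1)}.
\]
By (F1), the expected number of witnesses is at most $n^{1-\sigma+4\epsilon+o(1)}$.

Now condition on a witness with $v\ne\pi(u)$ and on its labeled balls. Apart from boundedly many exceptions, the edges of $S$ at $u$ and the edges of $R$ at $v$ remain independent, each with probability $O(1/n)$. So both degrees reach $g$ with probability at most $n^{-10\epsilon+o(1)}$. The expected number of false pairs listed is thus at most $n^{1-\sigma-6\epsilon+o(1)}$, and Markov's inequality proves part ii. \qed

\subsection{Proof of Theorem \ref{thm:bad} and Corollary \ref{cor:test}}\label{app:bad}

If $m\ge2$, we reveal the backgrounds and use them as the templates. A sample from $\mathrm{BF}(B,p)$ can be made by adding each non-edge with probability $p/(1-p)$ and then deleting each edge with probability $p$. The second step needs neither $B$ nor the labels. So we may assume that the noise only adds edges. The probabilities in \eqref{eq:pair} are then $c/n$, $a/n$ and $b/n$, up to factors $1+O(1/n)$.

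Let $\Q$ be the product of the marginal laws of $S$ and $R$. Let $Z_\pi$ be the density of $(S,R)$ given $\pi$ with respect to $\Q$, and let $Z=\E_\pi Z_\pi$.

\subsubsection{The penalty}

Fix $t\in(0,1-\gamma)$ and $\epsilon\in(0,1/10)$. We choose the following in order.
\begin{itemize}
\item $K=C_0\log n$ with $C_0\ge2$, such that a given cluster has more than $K$ vertices with probability at most $n^{-2}$.
\item An integer $\ell_0$ with $18\rho^{\ell_0}\le1$.
\item $\tilde a=a$ if $a>0$. If $a=0$, a constant $\tilde a>0$ with $e^{\tilde aK/c}\le n^\epsilon$. A tilde marks objects defined with $\tilde a$ in place of $a$. Put $\vartheta=\min\{\tilde a/(c+\tilde a),\,b/(c+b)\}$.
\item An integer $r$ such that $\vartheta^{-2K'}\le n^\epsilon$ and $(e\bar\lambda r)^{K'}\le n^\epsilon$, where $K'=2\ell_0K/r$ and $\bar\lambda=1+\lambda_S+\lambda_R$.
\item A large integer $s\ge2\ell_0$ and a small $\delta\in(0,1/2)$, as required below.
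\end{itemize}
We have $w(\phi)\le n^\epsilon\tilde w(\phi)$ whenever $|\phi|\le K$. Adding one edge end at a vertex multiplies $\tilde w(\phi)$ by at least $\vartheta$.

Put $\Delta=2\log n/\log\log n$. Call $\pi$ \emph{regular} for $(S,R)$ if the following hold.
\begin{itemize}
\item[(R1)] Both graphs have at most $\bar\lambda n$ edges and maximum degree at most $\Delta$.
\item[(R2)] Every cluster has at most $K$ vertices and at most one cycle.
\item[(R3)] In every cluster, the degrees within the cluster that exceed $s$ sum to at most $K/r$.
\item[(R4)] At most $n^{1-\delta}$ vertices lie in clusters with more than $\epsilon\log n$ vertices.
\end{itemize}

The true $\pi$ is regular w.h.p. Properties (R1) and (R2) are standard \cite{JLR}. Property (R4) follows for small $\delta$ from Markov's inequality and the exponential tail of the cluster size. For (R3), let $\xi\sim\mathrm{Bin}(n,1/n)$ and take $s$ so large that $\E\exp(2r(\xi+1)\one\{\xi\ge s\})\le e$. A Chernoff bound over the first $K$ explored vertices then gives failure probability at most $e^{-K}\le n^{-2}$ for each cluster.

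Call $u$ \emph{bad} for $\pi$ if its cluster contains a cycle, or if
\[
\sum\tilde w(\phi)>n .
\]
This sum is over alignments at $(u,\pi(u))$ whose domain lies within distance $2r$ of the cluster in $S$, and whose range lies within distance $2r$ of its image in $R$. Let $N(\pi)$ be the number of bad vertices.

When $a=0$, the laws $\tilde P$ and $\tilde Q$ arise from $P$ and $Q$ by the same random addition of subtrees. Hence $\E_{\tilde P}\tilde L^t\le\E_PL^t<\infty$ by Jensen's inequality. Also $P\le n^\epsilon\tilde P$ on the event that the cluster has at most $K$ vertices. Both statements are trivial when $a>0$. By (F1) and Markov's inequality, a given vertex is bad for the true $\pi$ with probability $O(n^{\epsilon-t})$.

Call $\pi$ \emph{typical} if it is regular and $N(\pi)\le n^{1-t+2\epsilon}$. The true $\pi$ is typical w.h.p. Define
\[
\psi(\pi)=\one\{\pi\text{ regular}\}\,9^{-KN(\pi)},\qquad W=n^{1-t+6\epsilon},\qquad \Omega=\#\{u:\pi(u)=\pi'(u)\}.
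\]
A typical $\pi$ has $\psi(\pi)\ge e^{-W}$.

\begin{lemma}\label{lem:main}
For independent uniform $\pi,\pi'$ and large $n$,
\[
\Sigma:=\E_\Q\E_{\pi,\pi'}\big[Z_\pi Z_{\pi'}\,\psi(\pi)\psi(\pi')\,2^{\Omega/K}\big]\le e^W .
\]
\end{lemma}

\subsubsection{Deduction of the theorem and the corollary}

Let $\mathcal A$ be an event determined by $(S,R)$ and independent randomness. By Cauchy--Schwarz and Lemma~\ref{lem:main},
\begin{equation}\label{eq:cs}
\Prb(\mathcal A,\ \pi\text{ typical})\le e^W\,\E_\Q\big[\one_{\mathcal A}\,\E_\pi Z_\pi\psi(\pi)\big]\le e^{2W}\Q(\mathcal A)^{1/2}.
\end{equation}

Let $q_j$ be the probability that a classifier outputs $j$ when $R$ is independent of all the templates. By \eqref{eq:cs}, its success probability is at most
\[
o(1)+e^{2W}k^{-1}\sum_j\sqrt{q_j}\le o(1)+e^{2W}k^{-1/2}.
\]
Letting $t\uparrow1-\gamma$ and $\epsilon\downarrow0$ proves part i. Corollary~\ref{cor:test} follows from \eqref{eq:cs} and the test in \eqref{eq:false}. When $\gamma=0$, a coin flip replaces that test.

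For part ii, let $\pi'$ be a sample from the posterior. The law of $(S,R,\pi,\pi')$ has density $Z_\pi Z_{\pi'}/Z$, and $\Prb(Z<n^{-2})\le n^{-2}$. Therefore
\[
\Prb(\pi,\pi'\text{ typical},\ \Omega\ge n^\epsilon W)\le n^{-2}+n^2e^{3W}2^{-n^\epsilon W/K}\le2n^{-2}.
\]
Put $q(u,v)=\Prb(\pi(u)=v,\ \pi\text{ typical}\mid S,R)$. It follows that
\[
\E\sum_{u,v}q(u,v)^2=\E[\Omega;\ \pi,\pi'\text{ typical}]\le2n^\epsilon W.
\]
If $X$ of the $M\ge1$ listed pairs are correct, Cauchy--Schwarz gives $\E[X/\sqrt M;\ \pi\text{ typical}]\le(2n^\epsilon W)^{1/2}$. Markov's inequality and the same limit in $t$ and $\epsilon$ prove part ii. \qed

\subsubsection{Proof of Lemma \ref{lem:main}}

\paragraph{Step 1: Poisson runs.}
Let $\Gamma$ be the disjoint union of $S$ and $R$. Let $\tau$ equal $\pi$ on side $S$ and $\pi'^{-1}$ on side $R$. Then $\tau$ is a uniform side-changing permutation, and $\Omega$ is its number of $2$-cycles. Each $\tau$-orbit of vertex pairs either lies entirely in $\Gamma$ or meets $\Gamma$ in maximal runs. Let $H$ be the union of the orbits of the first kind.

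Under (R1), the following hold up to bounded factors. The probability $\Q(S,R)$ is $e^{-(\lambda_S+\lambda_R)n/2}$ times $\lambda/n$ for each edge. The density $Z_\pi$ is $e^{cn/2}$, times $cn/(\lambda_S\lambda_R)$ for each common edge, times $1-c/\lambda$ for each unmatched edge of $S$ or $R$. Multiplying,
\[
\Q(S,R)Z_\pi Z_{\pi'}\le Ce^{-(a+b)n/2}\rho^{e(H)}\prod_{\text{runs}}\iota(\text{run}).
\]
Here $\iota$ is $(\lambda-c)/n$, for the side of the first edge, times the probability that a random run has the given length.

Given $\tau$, let $\cR$ be the Poisson process of runs with intensity $\iota$, where runs may overlap or wrap around an orbit. Its total mass is $(a+b)(n-1)/2$. Hence
\begin{equation}\label{eq:runs}
\Sigma\le C\,\E_\tau\sum_H\rho^{e(H)}\,2^{\Omega/K}\,\E_\cR\Psi ,
\end{equation}
where the sum is over $\tau$-invariant graphs $H$ without isolated vertices. We set $\Psi=\psi(\pi)\psi(\pi')$, evaluated on $\Gamma=H\cup\cR$, if $(H,\cR)$ is the decomposition of that graph, and $\Psi=0$ otherwise.

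\paragraph{Step 2: Necklaces.}
The graph $H$ is a disjoint union of necklaces. Each layer lies in a cluster or in the image of one. We may therefore restrict the sum to $H$ that are compatible with (R2)--(R4).

Let $D=\lceil\log^2n\rceil$, and let $\nu$ be the number of $\tau$-cycles of length at most $5D$ outside $H$. For $f\ge0$ and $x\ge1$,
\begin{equation}\label{eq:exp}
\E_\tau\sum_H\rho^{e(H)}x^\nu\prod_{\cT\subset H}f(\cT)\le(15D)^x\exp\Big(\sum_\cT\omega(\cT)f(\cT)\Big).
\end{equation}
To see this, note that a type of $(H,\tau|_H)$ with $v$ vertices on each side has $(n)_v^2/|\Aut|$ labeled copies, where $(n)_v$ is the falling factorial. Each copy agrees with $\tau$ with probability $(n)_v^{-2}$. The rest of $\tau$ is uniform, so $\E x^\nu\le\exp((x-1)\sum_{i\le5D}1/i)$. Summing over multisets of necklaces gives \eqref{eq:exp}.

We also have $2^{\Omega/K}\le2^\nu\prod_{\cT\subset H}2$.

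Call a necklace \emph{heavy} if $\ell\le\ell_0$ and its layers have more than $\epsilon\log n$ vertices. Otherwise call it \emph{light}. There are at most $9^i$ connected unlabeled graphs with $i$ edges and at most one cycle. By \eqref{eq:count}, the light types have total weight $O(n^{3\epsilon})$ and the heavy types have total weight $O(9^K)$. By (R4), $H$ has at most $n^{1-\delta}$ heavy necklaces.

Call a run \emph{long} if its length is at least $D$. Let $U_0$ consist of the vertices of $H$, the vertices of $\tau$-cycles of length at most $5D$, and the vertices of long runs. We claim that the terms with $|U_0|>n^{1-\delta/2}$ contribute $o(1)$ to \eqref{eq:runs}.

Insert the factor $\exp((|U_0|-n^{1-\delta/2})/(5D))$ and use $\Psi\le1$. The two total weights above change by bounded factors. Each short cycle gains a factor at most $e$. The long runs give a factor $1+o(1)$ in expectation, because run lengths have an exponential tail. In \eqref{eq:exp}, the exponential series for the heavy types stops at order $n^{1-\delta}$. The contribution is thus at most $\exp(O(n^{1-\delta}\log n)-n^{1-\delta/2}/(5D))=o(1)$.

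\paragraph{Step 3: Cores with bounded periods.}
Let $\cT$ be a heavy necklace whose layers are trees. The automorphism $\tau^\ell$ of a layer either fixes a vertex or flips the central edge. In the first case, take such a vertex on side $S$ as $o_0$. In the second case, delete the $\ell$ central edges and root the resulting $2\ell$ layers at their ends.

The $\tau$-period of a child is a multiple of the period of its parent, by a factor at most the degree of the parent. For $1\le i\le r$, let $E_i$ be the set of edges whose parent has period at most $s^i$ and whose child has a larger period.

An edge whose parent has degree at most $s$ lies in at most one $E_i$, and $\cT$ has at most $\ell_0K$ edges. By (R3), at most $\ell_0K/r$ edges have a parent of larger degree. So some $E_i$ has at most $K'$ edges. Let $\cC(\cT)$ be the core formed by the vertices of period at most $s^i$. It has at most $2\ell_0$ layers, and all its periods are at most $s^r$.

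To rebuild $\cT$ from a core $\cC$, we decide whether to restore the central edges, and we attach an unordered collection of orbits of rooted trees. Each orbit contains $q>s$ trees. By \eqref{eq:count}, the possible orbits attached at one vertex have total weight at most $\zeta(s)=\sum_{q>s}\sum_{v\ge1}(4\rho^q)^v$. This tends to zero as $s\to\infty$. Thus, for large $s$,
\begin{equation}\label{eq:core}
\sum_{\cT:\ \cC(\cT)=\cC}\omega(\cT)\le2\,\omega(\cC)\,e^{\ell_0K\zeta(s)}\le2n^\epsilon\omega(\cC).
\end{equation}

\paragraph{Step 4: Tame environments.}
Call an ideal environment \emph{tame} if two conditions hold for every $j$. The set $F_j$ has at most $K$ vertices of depth at most $r$. The alignments at $(o_j,o_{j+1})$ of depth at most $2r$ in both trees have total $\tilde w$-weight at most $n^{1+\epsilon}$. We claim that
\begin{equation}\label{eq:tame}
\sum_{\cC\text{ with at most $2\ell_0$ layers}}\omega(\cC)\,\Prb_\cC(\text{tame})=O(n^{1-t+4\epsilon}).
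\end{equation}

In a tame environment, some depth $i\in[r]$ contains at most $K'$ vertices of $\bigcup_jF_j$. Delete the runs that create their threads, along with everything that descends from those runs. All but the last vertex of such a thread lie in $\bigcup_jF_j$. So we delete at most $K'$ runs at depth $i$, and at most $2K'$ edge ends at the remaining vertices.

The resulting system is $r$-local. Its $\tilde w$-sums are at most $\vartheta^{-2K'}n^{1+\epsilon}\le n^{1+2\epsilon}$, so it satisfies $\cE(n^{1+3\epsilon})$.

Each deleted run passes through one of the at most $rK'$ vertices that remain in $\bigcup_jF_j$. Such runs have total intensity at most $\bar\lambda rK'$. Apply (F3) to the runs at depth $i$, marked with their descendants, and sum over $i$. This gives
\[
\Prb_\cC(\text{tame})\le r\sum_{l\le K'}\frac{(\bar\lambda rK')^l}{l!}\,\Prb_\cC(\cE(n^{1+3\epsilon}))\le r\,n^\epsilon\,\Prb_\cC(\cE(n^{1+3\epsilon})).
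\]
Lemma~\ref{lem:cyc} now proves \eqref{eq:tame}.

\paragraph{Step 5: Exploration.}
Fix $\tau$, $H$ and the long runs, with $|U_0|\le n^{1-\delta/2}$. We explore around the cores of the heavy tree necklaces, one core after another. We maintain a set $U$ of used vertices, initially $U_0$. The \emph{window} of a vertex $z$ is $\{\tau^iz:|i|\le2D\}$. Call $z$ \emph{fresh} if its window avoids $U$.

To \emph{process} a vertex $x$, reveal in random order the unrevealed runs that have an edge at $x$. Let $\{x,z\}$ be the first such edge of a run. We \emph{keep} the run if $z$ is fresh, and call it a \emph{defect} otherwise. In either case we add the window of $z$ to $U$.

For each core, process its vertices, and then the vertices at depths $1,\dots,2r$ along kept runs. Abort if a degree exceeds $\Delta$, since then $\Psi=0$. Each core uses polylogarithmically many vertices, so $|U|\le2n^{1-\delta/2}$ throughout.

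Describe a run at $x$ by its \emph{shape}, meaning its length and its starting position on the orbit of $x$. The ends of the run on that orbit stay inside one core orbit or one window. The only processed vertices there are in the thread of $x$. If $z$ is fresh, the other ends meet no processed vertex. So for fresh $z$, the unrevealed shapes of length less than $D$ are the same as in the ideal environment.

Kept runs of each such shape have the ideal intensity times the fraction of fresh vertices. At most $(4D+1)|U|$ vertices are not fresh. Hence kept runs have at most the ideal intensity, the total shortfall is at most $n^{-\delta/3}$, and defects have total intensity at most $n^{-\delta/3}$.

Put $y=n^{\delta/8}$. The probability of any outcome for the kept runs at $x$, weighted by $y^2$ for each defect, is then at most $\exp(2y^2n^{-\delta/3})$ times its ideal probability. Let $d_i$ be the number of defects found around the $i$th core $\cC_i$. Multiplying over its processed vertices, we get for every function $f\ge0$ of the kept structure
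\begin{equation}\label{eq:explore}
\E\big[f\,y^{2d_i};\ \text{no abort}\mid\text{earlier explorations}\big]\le2\,\E_{\cC_i}f .
\end{equation}

\paragraph{Step 6: Applying the penalty.}
Let $h_i$ be the number of long runs and earlier defects that touch $\cC_i$. A defect touches at most one later core, and a long run touches at most two cores. So
\[
\sum_ih_i\le\sum_id_i+2\,\#\{\text{long runs}\}.
\]
Fix a constant $J$ with $y^J\ge9^K$. Suppose that $\Psi\ne0$, that $d_i+h_i\le J$, and that the $i$th necklace has no vertex that is bad for $\pi$ or for $\pi'$. We show that its kept structure is tame.

The kept structure is a subgraph of $\Gamma$. Any other edge at one of its processed vertices was either removed in Step 3 or belongs to one of these $d_i+h_i$ runs.

A core orbit has at most $s^r$ vertices, so a run has at most $s^r\Delta$ edges at it. Consequently every thread has at most $s^r\Delta$ vertices. Long runs meet no processed vertex outside the cores. The other threads are more than $2D$ apart along $\tau$, so each of the two end sequences of a defect meets at most one thread. Each of the $d_i+h_i$ runs therefore adds at most $2s^r\Delta=o(\log n)$ edge ends.

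Together with the edges from Step 3, there are at most $2K'$ additional edge ends. So an alignment of depth at most $2r$ has $\tilde w$-weight in the kept structure at most $n^\epsilon$ times its $\tilde w$-weight in $\Gamma$.

The vertices $o_j$ and $o_{j+1}$ are matched by $\pi$ or by $\pi'$, and their core layers lie in the corresponding cluster and its image. That matched pair is not bad, so the sums in the definition of tameness are at most $n^{1+\epsilon}$. The explored part of $F_j$ lies in the same cluster or its image, so it has at most $K$ vertices. Thus the kept structure is tame.

A necklace with a bad vertex contributes a factor at most $9^{-K}$ to $\Psi$, and every necklace that contains a cycle has a bad vertex. Therefore
\[
\Psi\le\prod_{\text{heavy, with a cycle}}9^{-K}\ \prod_i\big(\one\{\text{structure $i$ is tame}\}+2\cdot9^{-K}\big)\,y^{d_i+h_i}.
\]
Bound $\prod_iy^{d_i+h_i}$ by $y^{2\#\{\text{long runs}\}}\prod_iy^{2d_i}$. Apply \eqref{eq:explore} from the last core to the first, and use $\E y^{2\#\{\text{long runs}\}}=1+o(1)$.

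We may now use \eqref{eq:exp} in \eqref{eq:runs} with $x=2$ and
\[
f(\cT)=\begin{cases}2&\text{if $\cT$ is light},\\ 2\cdot9^{-K}&\text{if $\cT$ is heavy and contains a cycle},\\ 4\,\Prb_{\cC(\cT)}(\text{tame})+8\cdot9^{-K}&\text{otherwise}.\end{cases}
\]
By Step 2, \eqref{eq:core} and \eqref{eq:tame}, we have $\sum_\cT\omega(\cT)f(\cT)=O(n^{3\epsilon}+n^{1-t+5\epsilon})$. Hence $\Sigma\le e^W$ for large $n$. \qed

\end{document}
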